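\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Widths Determine Nieuwland Constants up to a Factor of $3/2$,\\ but Do Not Decide Rupert's Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convex body is Rupert if a copy of it can slide through a straight hole in the original, and its Nieuwland constant measures how much larger that copy may be. Gosain and Grimmer numerically found the same constant for the tetrahedron and the cuboctahedron. Suitably scaled, these two solids have the same width in every direction. We ask how much the widths of a body reveal about its passages in general. In three dimensions, we prove that the Nieuwland constants of two bodies with the same widths differ by a factor of at most $3/2$, and that this factor is optimal. In dimension $n$, the optimal factor lies between $n/2-2$ and $(n+1)/2$. Widths do not decide Rupert's property: for every $n\geq3$, there is a nonempty open set of bodies that are not Rupert but have the widths of a Rupert body. In particular, this proves without a computer that non-Rupert polytopes exist in all these dimensions.
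\end{abstract}

\section{Introduction.}
Prince Rupert's seventeenth-century observation was that a cube can be pushed through a hole drilled in an equal cube. Nieuwland later showed that the moving cube may even be enlarged by any factor below $\frac{3\sqrt2}{4}$, which is optimal~\cite{bezdek}. The corresponding threshold $\mu(K)\geq1$ for a convex body $K$ is its Nieuwland constant, and $K$ is called {\it Rupert} when $\mu(K)>1$. Section~\ref{sec:methods} gives the formal definition.

Most work on these constants treats specific solids. Jerrard, Wetzel, and Yuan~\cite{jwy} completed the proof that the Platonic solids are Rupert and suggested that every convex polyhedron is. Numerical searches by Steininger and Yurkevich~\cite{sy-alg}, Fredriksson~\cite{fredriksson}, and Gosain and Grimmer~\cite{gg} produced passages for most Archimedean, Catalan, and Johnson solids. The general conjecture was refuted by Steininger and Yurkevich~\cite{sy-nopert} with a computer-assisted proof. Exact constants have followed. Satheeskumar and Benoit~\cite{sb} obtained the octahedron's from the cube's through polar duality. Xiang and Yao~\cite{xy} treated cubes and cross-polytopes of every dimension as well as uniform prisms, and they report Lean proofs by Hervay for the constants of all Platonic, Archimedean, Catalan, and Johnson solids.

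Our starting point is a coincidence noticed by Gosain and Grimmer~\cite{gg}. Their best passages for the tetrahedron and for the cuboctahedron have the same scale, $1.0146118723\ldots$. These solids are not dual, but they are related in another way. If $K$ is a regular tetrahedron, then its {\it central symmetral}
$$\overline K=\tfrac12(K-K)=\{\tfrac12(x-y)\mid x,y\in K\}$$
is a cuboctahedron. Two bodies have the same central symmetral exactly when they have the same width in every direction. This suggests the following question.
\begin{quote}
{\it To what extent do the widths of a convex body determine its Nieuwland constant, and do they determine whether it is Rupert?}
\end{quote}
In two familiar cases the widths determine everything. In the plane, $\mu(K)$ is the largest width divided by the smallest. In any dimension, a body with the widths of a ball is not Rupert; see~\cite{bezdek} and the related results of~\cite{lonely}. We have not seen the general question raised.

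\subsection{Our Contributions.}
We answer both parts. Theorem~\ref{thm:three} shows that every convex body in $\R^3$ satisfies
$$\mu(K)\ \leq\ \mu(\overline K)\ \leq\ \tfrac32\,\mu(K),$$
and that polyhedra realize every ratio in $[1,\frac32)$. Theorem~\ref{thm:high} finds the optimal factor in $\R^n$ to within an additive $5/2$; see Table~\ref{tab:factor}. Theorem~\ref{thm:rupert} gives a nonempty open set of non-Rupert bodies whose central symmetrals are Rupert. Since this set is open, it contains polytopes. The proof is therefore also a short disproof of the conjecture of~\cite{jwy} in every dimension $n\geq3$, although, unlike~\cite{sy-nopert}, it gives no explicit list of vertices. Section~\ref{sec:methods} sets up our tools, and Section~\ref{sec:results} proves these results.

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Dimension & Upper Bound via~\cite{bk} & New Upper Bound & New Lower Bound & Examples\\
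\hline
$3$ & $2$ & $3/2$ & $3/2$ & pyramids\\
$n\geq4$ & $n-1$ & $(n+1)/2$ & $n/2-2$ & simplices\\
\hline
\end{tabular}
\caption{Bounds on $c_n$, the supremum of the ratio between the Nieuwland constants of two convex bodies in $\R^n$ with the same widths.}
\label{tab:factor}
\end{table}

\section{Preliminaries and Methodology.}\label{sec:methods}
A convex body is a compact convex set with nonempty interior. We write $h_K(v)=\max_{x\in K}\ip{v}{x}$ for its support function and $\pi_u$ for the orthogonal projection along a unit vector $u$. A {\it passage of scale $\mu>0$} for $K\subseteq\R^n$ consists of a unit vector $u$, an orthogonal matrix $Q$, and a vector $t\in u^\perp$ with
\begin{equation}\label{eq:passage}
\mu\,\pi_u(QK)+t\subseteq\pi_u(K).
\end{equation}
Requiring $Q$ to be a rotation changes nothing, since $Q$ can be followed by the reflection in $u^\perp$. The Nieuwland constant $\mu(K)$ is the largest scale of a passage, and all smaller positive scales also occur. If $aK\subseteq L\subseteq bK$ up to translations, with $a,b>0$, then \eqref{eq:passage} gives $\mu(L)\geq\frac ab\,\mu(K)$. Hence $\mu$ is continuous in the Hausdorff metric.

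One half of the comparison between $K$ and $\overline K$ is elementary.
\begin{lemma}\label{lem:easy}
For $0\leq\tau\leq1$, the body $K_\tau=(1-\tau)K+\tau(-K)$ has central symmetral $\overline K$ and satisfies $\mu(K)\leq\mu(K_\tau)\leq\mu(\overline K)$.
\end{lemma}
\begin{proof}
The support functions of $K_\tau$ and $K$ have the same even part, namely $h_{\overline K}$. Adding $1-\tau$ times the inclusion~\eqref{eq:passage} to $-\tau$ times the same inclusion gives a passage of scale $\mu$ for $K_\tau$. This proves the first inequality. Applied to the body $K_\tau$ with parameter $\frac12$, it also proves the second.
\end{proof}
Thus $\overline K$ has the largest constant among all bodies with the widths of $K$, and the factor in Table~\ref{tab:factor} is
$$c_n=\sup\{\mu(\overline K)/\mu(K)\mid K\subseteq\R^n\text{ a convex body}\}.$$

\paragraph{Upper Bounds from Containment of Shadows.}
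For convex bodies $A,B\subseteq\R^d$, let $R(A,B)$ be the least $R$ such that $RB$ contains a translate of $A$. Take an optimal passage $(u,Q,t)$ for $\overline K$. By central symmetry we may assume $t=0$. Then the two $(n-1)$-dimensional bodies $A=\mu(\overline K)\,\pi_u(QK)$ and $B=\pi_u(K)$ satisfy
\begin{equation}\label{eq:narrower}
A-A\subseteq B-B.
\end{equation}
Trying both $Q$ and $-Q$ in a passage for $K$ gives
\begin{equation}\label{eq:reduction}
\frac{\mu(\overline K)}{\mu(K)}\leq\min\{R(A,B),\,R(-A,B)\}\leq\frac{R(A,B)+R(-A,B)}{2}.
\end{equation}
In $\R^3$, the second option amounts to a half-turn of the moving body about the axis of the hole.

Brandenberg and K\"onig's form of Bohnenblust's inequality~\cite{bk} shows that \eqref{eq:narrower} implies $R(A,B)\leq d$. This is tight when $B$ is a simplex and $A=-B$, and it gives $c_n\leq n-1$. We will show that $A$ and $-A$ cannot both fit so badly. We use the standard optimality condition for containment, which also appears in~\cite[Theorem 2.6]{xy}.

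\begin{lemma}\label{lem:certificate}
For convex bodies $A,B\subseteq\R^d$, there are at most $d+1$ nonzero vectors $u_i$ with
$$\sum u_i=0,\qquad\sum h_B(u_i)=1,\qquad\sum h_A(u_i)=R(A,B).$$
\end{lemma}
\begin{proof}
Let $R=R(A,B)$ and translate $A$ so that $A\subseteq RB$. Consider the compact set of unit vectors $v$ with $h_A(v)=Rh_B(v)$. If its convex hull missed the origin, some vector $y$ would have $\ip{y}{v}<0$ for all such $v$. Then $A+\delta y$ would lie in the interior of $RB$ for small $\delta>0$, contradicting the minimality of $R$. By Carath\'eodory's theorem, positive multiples $u_i$ of at most $d+1$ such vectors sum to zero. Since $B$ has an interior point, $\sum h_B(u_i)>0$, and we rescale this sum to one.
\end{proof}

\paragraph{Lower Bounds from Highly Stretched Bodies.}
To bound $c_n$ from below, we must control all passages of some body. We do so by stretching the body until the rotations become triangular matrices. Fix weights $\beta_1,\dots,\beta_{n-1}>0$. For $s>0$, define
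$$\Lambda_s=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad\lambda_1=1,\qquad\lambda_{k+1}=s\lambda_k/\beta_k.$$
Write $\pi=\pi_{e_1}$, and let $S$ be the linear map with $Se_k=\beta_ke_{k+1}$ for $k<n$ and $Se_n=0$.

\begin{lemma}\label{lem:stretch}
Let $K\subseteq\R^n$ be a convex body and let $\gamma>0$.
\begin{enumerate}
\item[(a)] If $\gamma SK\subseteq\pi K$, then $\mu(\Lambda_sK)\geq\gamma s$ for every $s$.
\item[(b)] If $\mu(\Lambda_sK)\geq\gamma s$ for arbitrarily large $s$, then there are an $n\times n$ matrix $T$ and a vector $z$ with
$$TK+z\subseteq\pi K,\qquad T_{jk}=0\ \text{ for }j\geq k+2,\qquad|T_{k+1,k}|\geq\gamma\beta_k\ \text{ for }k<n.$$
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let $Q$ be the cyclic shift $e_1\mapsto e_2\mapsto\dots\mapsto e_n\mapsto e_1$. Then $s\,\pi Q\Lambda_s=\Lambda_sS$, so $\gamma s\,\pi Q\Lambda_sK\subseteq\Lambda_s\pi K=\pi\Lambda_sK$.

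For (b), take a sequence $s\to\infty$ and passages
\begin{equation}\label{eq:stretched}
\gamma s\,\pi_u(Q\Lambda_sK)+t\subseteq\pi_u(\Lambda_sK),
\end{equation}
where $u,Q,t$ depend on $s$. Put $w=Q^Tu$. We first show that the coordinate $u_1$ stays away from zero. The body $K$ contains a ball of radius $r_0$ and lies in a ball of radius $r_1$. The image of the unit ball under $\Lambda_s$ has a shadow along $u$ of volume $\det\Lambda_s\cdot\|\Lambda_s^{-1}u\|$, up to a factor depending only on $n$. Comparing volumes in~\eqref{eq:stretched} therefore gives
$$(\gamma s\,r_0/r_1)^{n-1}\|\Lambda_s^{-1}w\|\leq\|\Lambda_s^{-1}u\|\leq|u_1|+O(1/s).$$
For large $s$ we have $\|\Lambda_s^{-1}w\|\geq1/\lambda_n=\beta_1\cdots\beta_{n-1}s^{1-n}$. So the left side, and hence $|u_1|$, is bounded below by a positive constant.

Let $Nx=x-(x_1/u_1)u$ be the projection along $u$ onto $e_1^\perp$, and put $G_s=NQ$. The matrices $G_s$ are bounded. Since $\pi_uN=\pi_u$, they satisfy
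\begin{equation}\label{eq:expanding}
\|G_sx\|\geq\|\pi_uQx\|=\|\pi_wx\|\qquad\text{for all }x.
\end{equation}
Applying $\Lambda_s^{-1}N$ to~\eqref{eq:stretched} and using $N\pi_u=N$ gives, for some vector $z_s$,
$$T_sK+z_s\subseteq\Lambda_s^{-1}N\Lambda_sK,\qquad\text{where }(T_s)_{jk}=\gamma s\,\frac{\lambda_k}{\lambda_j}\,(G_s)_{jk}.$$
Here $\Lambda_s^{-1}N\Lambda_sx=x-x_1\Lambda_s^{-1}u/u_1$ converges to $\pi x$. As $K$ has nonempty interior, $T_s$ and $z_s$ are bounded. Pass to a subsequence along which $T_s,z_s,G_s,w$ converge to $T,z,G,w_\infty$. Then $TK+z\subseteq\pi K$.

The factor $\gamma s\lambda_k/\lambda_j$ tends to zero for $j\geq k+2$, equals $\gamma\beta_k$ for $j=k+1$, and tends to infinity for $j\leq k$. These three cases give, respectively,
$$T_{jk}=0,\qquad T_{k+1,k}=\gamma\beta_kG_{k+1,k},\qquad G_{jk}=0.$$
In particular, the first row and last column of $G$ vanish. Taking $x=e_n$ in~\eqref{eq:expanding} shows $w_\infty=\pm e_n$. Deleting that row and column leaves a lower triangular matrix $G'$, and \eqref{eq:expanding} gives $\|G'x\|\geq\|x\|$ on $\R^{n-1}$. The eigenvalues of $G'$ are its diagonal entries $G_{k+1,k}$, so these have absolute value at least one.
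\end{proof}

\section{Passages of Bodies with Equal Widths.}\label{sec:results}
The agreement seen for the tetrahedron already appears to fail among the Johnson solids. Let $K$ be the elongated square pyramid J8 with unit edges. The shadow of $\overline K$ along its axis is a unit square. In a diagonal plane, with the axis as second coordinate, $\overline K$ contains the square with vertices $\pm(\frac1{\sqrt2},\frac12)$ and $\pm(-\frac12,\frac1{\sqrt2})$. Hence $\mu(\overline K)\geq\sqrt{3/2}>1.224$, whereas the best passage for J8 in~\cite{gg} has scale $1.1409\ldots$. We now determine how large such a gap can be.

\subsection{The Optimal Factor in Three Dimensions.}
The upper bound rests on a planar inequality. When $B$ is a triangle, it follows from the argument of Gale~\cite{gale}, who compared two oppositely oriented simplices circumscribed about one set. For general $B$, the difficulty is that $A$ and $-A$ may be obstructed by different triples of supporting lines.

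\begin{theorem}\label{thm:planar}
If $A,B\subseteq\R^2$ are convex bodies with $A-A\subseteq B-B$, then
$$R(A,B)+R(-A,B)\leq3.$$
\end{theorem}
\begin{proof}
Let $V(\cdot,\cdot)$ denote the mixed area of compact convex sets~\cite[Section 5.1]{schneider}. In each argument it is monotone, translation invariant, and linear under Minkowski combinations, and $V(-C,-D)=V(C,D)$. If a polygon $X$ has outer unit normals $\nu_i$ and edge lengths $l_i$, then $V(C,X)=\frac12\sum l_ih_C(\nu_i)$. Here a segment counts as a polygon with two edges.

The vectors from Lemma~\ref{lem:certificate} sum to zero. After merging any that point the same way, they are the outer normals of a triangle or segment with edge lengths $2\|u_i\|$. Applying this to $A$ and to $-A$, we obtain triangles or segments $X$ and $Y$ with
$$V(B,X)=V(B,Y)=1,\qquad V(A,X)=R(A,B),\qquad V(A,-Y)=R(-A,B).$$

We claim that $X+Y$ contains a translate of $-Y$. This is clear if $Y$ is a segment, so let $Y$ be a triangle with vertices $y_1,y_2,y_3$. Let $X'=\rho X+t$ be a largest positive homothet of $X$ inside $Y$. Then $\rho=V(B,X')\leq V(B,Y)=1$, so $X$ contains a translate of $X'$. Moreover, $X'$ meets every side of $Y$. Otherwise it would lie in a smaller homothet of $Y$, and $\rho$ could be increased. If $x\in X'$ lies on the side $[y_j,y_k]$, then so does $y_j+y_k-x$, and thus $y_j+y_k\in X'+Y$. These three sums are the vertices of $y_1+y_2+y_3-Y$, which proves the claim. The same argument with $Y$ replaced by $X$ shows that $2X$ contains a translate of $-X$.

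Consequently, $2X+Y$ contains both a translate of $X-Y$ and a translate of $Y-X$. The convex hull $Z$ of these two translates is centrally symmetric, so
$$V(A,Z)=\tfrac12V(A-A,Z)\leq\tfrac12V(B-B,Z)=V(B,Z).$$
We conclude that
\[
R(A,B)+R(-A,B)=V(A,X-Y)\leq V(A,Z)\leq V(B,Z)\leq V(B,2X+Y)=3.\qedhere
\]
\end{proof}

The matching examples are stretched copies of the first Johnson solid.

\begin{theorem}\label{thm:three}
Every convex body $K\subseteq\R^3$ satisfies $\mu(K)\leq\mu(\overline K)\leq\frac32\mu(K)$. The pyramids
$$P_s=\conv\{(\pm1,0,0),\ (0,\pm s,0),\ (0,0,2s^2)\}$$
have $\mu(\overline{P_s})/\mu(P_s)\to\frac32$ as $s\to\infty$, so $c_3=\frac32$. Every number in $[1,\frac32)$ equals $\mu(\overline P)/\mu(P)$ for some convex polyhedron $P$.
\end{theorem}
\begin{proof}
The two inequalities follow from Lemma~\ref{lem:easy}, \eqref{eq:reduction}, and Theorem~\ref{thm:planar}.

Now take $K=\conv\{\pm e_1,\pm e_2,e_3\}$ and $(\beta_1,\beta_2)=(1,\frac12)$, so that $P_s=\Lambda_sK$ and $\overline{P_s}=\Lambda_s\overline K$. We have $S\overline K=\conv\{\pm e_2,\pm\frac12e_3\}\subseteq\pi\overline K$. Lemma~\ref{lem:stretch}(a) gives $\mu(\overline{P_s})\geq s$.

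Suppose $\mu(P_s)\geq\gamma s$ for arbitrarily large $s$, and take $T,z$ from Lemma~\ref{lem:stretch}(b). The four points $z\pm Te_1$ and $z\pm Te_2$ lie in the triangle
$$\pi K=\{x\mid x_1=0,\ x_3\geq0,\ |x_2|+x_3\leq1\}.$$
The second pair gives $z_3\geq|T_{32}|\geq\gamma/2$. Since $T_{31}=0$, the first pair gives $1\geq|T_{21}|+z_3\geq\frac32\gamma$. Hence $\limsup\mu(P_s)/s\leq\frac23$. Together with the upper bound, this proves the stated limit.

Finally, the polyhedra $(1-\tau)P_s+\tau(-P_s)$ for $0\leq\tau\leq\frac12$ share one central symmetral. By continuity, their ratios take every value between $1$ and $\mu(\overline{P_s})/\mu(P_s)$.
\end{proof}

\subsection{The Factor in Higher Dimensions.}
The mixed area argument is special to the plane. In its place we use the following extension of the Minkowski--Radon inclusion $-B\subseteq dB$, which is the case of constant maps. For an affine map $\Phi$, we write $\tr\Phi$ for the trace of its linear part.

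\begin{lemma}\label{lem:trace}
Let $B\subseteq\R^d$ be a convex body with centroid $0$, and let $\Phi$ be an affine map with $\Phi(B)\subseteq B$. Then $\tr\Phi\leq d$ and $-\Phi(0)\in(d-\tr\Phi)B$.
\end{lemma}
\begin{proof}
Fix $v\neq0$. The function $g(x)=h_B(v)-\ip{v}{x}$ is nonnegative on $B$. So the vector field $g(x)(\Phi(x)-x)$ has nonpositive outward flux through the boundary of $B$. Its divergence is
$$-\ip{v}{\Phi(x)-x}+g(x)(\tr\Phi-d).$$
This is an affine function, so its mean over $B$ is its value at $0$. The divergence theorem gives $\ip{v}{-\Phi(0)}\leq(d-\tr\Phi)h_B(v)$. Adding these inequalities for $v$ and $-v$ proves the first claim, and letting $v$ vary then proves the second.
\end{proof}

\begin{theorem}\label{thm:containment}
If $A,B\subseteq\R^d$ are convex bodies with $A-A\subseteq B-B$, then
$$R(A,B)+R(-A,B)\leq d+2.$$
\end{theorem}
\begin{proof}
Translate $B$ to have centroid $0$, and let $R=R(A,B)$. Take vectors $u_i$ from Lemma~\ref{lem:certificate} and points $a_i\in A$ with $\ip{u_i}{a_i}=h_A(u_i)$. The affine functions $f_i(x)=h_B(u_i)-\ip{u_i}{x}$ are nonnegative on $B$ and sum to one. Put $a^*=\sum f_i(0)a_i$.

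Consider any $a\in A$, and write $a-a_i=b_i-b_i'$ with $b_i,b_i'\in B$. The affine map $\Phi(x)=\sum f_i(x)b_i$ sends $B$ into itself. Since $\sum u_i=0$, its trace is
$$\tr\Phi=-\sum\ip{u_i}{b_i}=\sum\ip{u_i}{a_i}-\sum\ip{u_i}{b_i'}\geq R-1.$$
By Lemma~\ref{lem:trace},
$$a^*-a=\sum f_i(0)b_i'-\Phi(0)\in B+(d-\tr\Phi)B\subseteq(d+2-R)B.$$
The point $a^*$ does not depend on $a$, so $R(-A,B)\leq d+2-R$.
\end{proof}

Simplices show that the resulting bound is optimal up to an additive constant.

\begin{theorem}\label{thm:high}
For every $n\geq3$, we have $\frac n2-2\leq c_n\leq\frac{n+1}{2}$. The lower bound holds even if the supremum defining $c_n$ is restricted to simplices.
\end{theorem}
\begin{proof}
The upper bound follows from~\eqref{eq:reduction} and Theorem~\ref{thm:containment} with $d=n-1$. For the lower bound, Lemma~\ref{lem:easy} lets us assume $n\geq7$. Put $m=\lceil n/2\rceil$. Let $\sigma(2),\dots,\sigma(m)$ list the integers from $m+1$ to $2m-1$ in the order
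$$m+1,\ m+3,\ m+5,\ \dots,\quad m+2,\ m+4,\ m+6,\ \dots\,.$$
Set $p_1=0$ and $p_k=e_{\sigma(k)}$ for $2\leq k\leq m$. Let $K$ be the simplex with vertices $p_k\pm e_k$ for $1\leq k\leq m$, together with $e_n$ if $n$ is even. Checking vertices shows that all points of $K$, and hence of $\pi K$, satisfy
\begin{equation}\label{eq:simplex}
|x_k|\leq x_{\sigma(k)}\quad(2\leq k\leq m),\qquad\sum_{k=2}^mx_{\sigma(k)}\leq1.
\end{equation}
Fix $\varepsilon>0$, and use the weights $\beta_k=1$ for $k<m$ and $\beta_k=\varepsilon$ for $k\geq m$.

First consider $\overline K$. The symmetric set $C=\conv\{\pm e_2,\dots,\pm e_m\}$ lies in $\pi\overline K$. The map $S$ sends each vertex of $K$, and hence each point of $\overline K$, to a point of $e_1^\perp$ within distance $O(\varepsilon)$ of $C$. Since $\pi\overline K$ contains a neighborhood of $0$ in $e_1^\perp$, we get $S\overline K\subseteq(1+O(\varepsilon))\pi\overline K$. Lemma~\ref{lem:stretch}(a) gives
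$$\mu(\Lambda_s\overline K)\geq s/(1+O(\varepsilon)),$$
where the implied constant depends only on $n$.

Now suppose $\mu(\Lambda_sK)\geq\gamma s$ for arbitrarily large $s$, and take $T,z$ from Lemma~\ref{lem:stretch}(b). For $k<m$, both points $z+Tp_k\pm Te_k$ satisfy $|x_{k+1}|\leq x_{\sigma(k+1)}$. Averaging these two inequalities gives
$$(z+Tp_k)_{\sigma(k+1)}\geq|T_{k+1,k}|\geq\gamma.$$
The term $(Tp_k)_{\sigma(k+1)}$ vanishes if $k=1$ or $\sigma(k+1)=\sigma(k)+2$. This covers all but one of the $m-1$ values of $k$. So at least $m-2$ of the coordinates $z_{\sigma(2)},\dots,z_{\sigma(m)}$ are at least $\gamma$. Since $0\in K$, the point $z$ also satisfies~\eqref{eq:simplex}, and therefore $(m-2)\gamma\leq1$. We have shown
$$\liminf_{s\to\infty}\frac{\mu(\Lambda_s\overline K)}{\mu(\Lambda_sK)}\geq\frac{m-2}{1+O(\varepsilon)}.$$
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

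We expect Theorem~\ref{thm:planar} to extend as follows, which would improve the upper bound to $c_n\leq n/2$.
\begin{conjecture}\label{conj}
If $A,B\subseteq\R^d$ are convex bodies with $A-A\subseteq B-B$, then $R(A,B)+R(-A,B)\leq d+1$.
\end{conjecture}

\subsection{Non-Rupert Bodies with the Widths of Rupert Bodies.}
The widths of $K$ record only the even part of $h_K$. We now choose the odd part so that it blocks every passage. The idea is that an odd function cannot decrease in one direction without increasing in the opposite direction. So it is enough that the odd part changes faster than the even part whenever the point of view moves.

Let $\mathcal F$ be the compact set of $n\times(n-1)$ matrices with orthonormal columns. In terms of support functions, a passage of scale $\mu$ provides $U,U'\in\mathcal F$ and $t\in\R^{n-1}$ with
\begin{equation}\label{eq:support}
\mu\,h_K(Ux)+\ip{t}{x}\leq h_K(U'x)\qquad\text{for all }x\in\R^{n-1}.
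\end{equation}
Indeed, take the columns of $U'$ to span $u^\perp$ and put $U=Q^TU'$.

Let $\ell_k=e_k$ for $k\leq n$ and $\ell_{n+1}=e_1+\dots+e_n$. Any $n$ of these vectors form a basis. Define the odd polynomial
$$\varphi(v)=\sum_{k=1}^{n+1}\ip{\ell_k}{v}^{4k+1}.$$
In $\R^3$, this is $v_1^5+v_2^9+v_3^{13}+(v_1+v_2+v_3)^{17}$. Below, the norm of a matrix is its operator norm.

\begin{lemma}\label{lem:odd}
For $n\geq3$, there is $\kappa>0$ such that all $U,U'\in\mathcal F$ and $t\in\R^{n-1}$ satisfy
$$\max_{\|x\|=1}\big(\varphi(Ux)-\varphi(U'x)+\ip{t}{x}\big)\geq\kappa\|U-U'\|.$$
\end{lemma}
\begin{proof}
Consider the polynomial functions of degree at most $4n+5$ on the unit sphere of $\R^{n-1}$, modulo linear functions, with the quotient of the maximum norm. For any $n\times(n-1)$ matrix $U$, let $F(U)$ be the class of $x\mapsto\varphi(Ux)$. This is a polynomial map between finite-dimensional spaces. The maximum of an odd function equals its maximum norm, so we must show $\|F(U)-F(U')\|\geq\kappa\|U-U'\|$ on $\mathcal F$.

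We restrict to an arbitrary great circle $x=p\cos\theta+q\sin\theta$, with $p,q$ orthonormal. Since $n-1\geq2$, such circles cover the sphere. On this circle, $\ip{\ell_k}{Ux}=\zeta_ke^{i\theta}+\bar\zeta_ke^{-i\theta}$ for some $\zeta_k\in\mathbb C$. With $m=4k+1$, the $k$th term of $\varphi(Ux)$ has Fourier coefficients
\begin{equation}\label{eq:fourier}
\zeta_k^{m}\ \text{ at frequency }m,\qquad m\,\zeta_k^{m-1}\bar\zeta_k\ \text{ at frequency }m-2.
\end{equation}
All earlier terms, and all linear functions, have frequencies at most $m-4$.

{\it The map $F$ is injective.} The two numbers in~\eqref{eq:fourier} determine $\zeta_k$. Indeed, the first gives $|\zeta_k|$. If $\zeta_k\neq0$, their ratio gives $\zeta_k/\bar\zeta_k$ and hence $\zeta_k^2$, and the odd power $\zeta_k^m$ fixes the sign. So $F(U)$ determines $\zeta_{n+1}$. After subtracting that term, it determines $\zeta_n$, and so on. Thus it determines every $\ip{\ell_k}{Ux}$ on every great circle, and hence $U$.

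{\it The derivative of $F$ at $U\in\mathcal F$ is injective.} Suppose $DF(U)W=0$. Then
$$\sum_{k=1}^{n+1}(4k+1)\ip{\ell_k}{Ux}^{4k}\ip{\ell_k}{Wx}$$
agrees with a linear function on the sphere. On a great circle, write $\ip{\ell_k}{Wx}=\omega_ke^{i\theta}+\bar\omega_ke^{-i\theta}$. If all terms after the $k$th vanish on this circle, then frequency $4k+1$ gives $\zeta_k^{4k}\omega_k=0$, and the $k$th term vanishes there too. By downward induction, every term vanishes on every great circle. So for each $k$, the product of the linear forms $\ip{\ell_k}{Ux}$ and $\ip{\ell_k}{Wx}$ is identically zero, and therefore $U^T\ell_k=0$ or $W^T\ell_k=0$. The kernel of $U^T$ is a line, which contains at most one $\ell_k$. The remaining ones span $\R^n$, so $W=0$.

Finally, suppose no $\kappa$ works. Then there are $U_j\neq U_j'$ in $\mathcal F$ with $\|F(U_j)-F(U_j')\|/\|U_j-U_j'\|\to0$. Along a subsequence, $U_j\to U$, $U_j'\to U'$, and $(U_j-U_j')/\|U_j-U_j'\|\to W\neq0$. Injectivity of $F$ forces $U=U'$. Continuous differentiability then gives $DF(U)W=0$, a contradiction.
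\end{proof}

\begin{theorem}\label{thm:rupert}
For every $n\geq3$, there is a nonempty set of convex bodies $K\subseteq\R^n$, open in the Hausdorff metric, on which
$$\mu(K)=1<\mu(\overline K).$$
In particular, there are two convex polytopes in $\R^n$ with the same width in every direction, exactly one of which is Rupert.
\end{theorem}
\begin{proof}
A function on the unit sphere that is close enough to $1$ in the $C^2$ norm is the support function of a strictly convex body containing $0$ in its interior. Indeed, its positively homogeneous extension is convex, and away from the origin it is positive and differentiable; see~\cite[Sections 1.7 and 2.5]{schneider}. Fix a small $\varepsilon>0$, and let $\kappa$ be as in Lemma~\ref{lem:odd}. Then choose an ellipsoid $E$ centered at $0$, with semiaxes $a_1<\dots<a_n$ so close to $1$ that
\begin{itemize}
\item $h_E+\varepsilon\varphi$ is, on the unit sphere, the support function of such a body $L$, and
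\item $|h_E(v)-h_E(v')|\leq\frac12\varepsilon\kappa\|v-v'\|$ for all unit vectors $v,v'$.
\end{itemize}
We show that all $K$ near $L$ have the required properties.

Since $\varphi$ is odd, $\overline L=E$. The shadows of $E$ along its longest and shortest axes have semiaxes $a_1,\dots,a_{n-1}$ and $a_2,\dots,a_n$, respectively. Hence $\mu(E)\geq\min_ka_{k+1}/a_k>1$. By continuity, $\mu(\overline K)>1$ for all $K$ near $L$.

Next we claim that $h_K-h_L$ is $\frac12\varepsilon\kappa$-Lipschitz on $\R^n$ for all $K$ near $L$. It suffices to bound its gradient by $\frac12\varepsilon\kappa$ wherever that exists. If this failed, there would be bodies $K_j\to L$ and unit vectors $v_j$ such that the points $y_j=\nabla h_{K_j}(v_j)$ satisfy $\|y_j-\nabla h_L(v_j)\|>\frac12\varepsilon\kappa$. Each $y_j$ maximizes $\ip{v_j}{\cdot}$ over $K_j$. Along a subsequence, $v_j\to v$ and $y_j\to y$, where $y$ maximizes $\ip{v}{\cdot}$ over $L$. Strict convexity gives $y=\nabla h_L(v)=\lim\nabla h_L(v_j)$, a contradiction.

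Thus every $K$ near $L$ contains $0$ in its interior and has $h_K=\varepsilon\varphi+r$ on the unit sphere, where $|r(v)-r(v')|\leq\varepsilon\kappa\|v-v'\|$. Consider any passage~\eqref{eq:support} for $K$. Lemma~\ref{lem:odd}, applied with $t/\varepsilon$, provides a unit vector $x$ with
$$\varepsilon\varphi(Ux)-\varepsilon\varphi(U'x)+\ip{t}{x}\ \geq\ \varepsilon\kappa\|U-U'\|\ \geq\ r(U'x)-r(Ux).$$
That is, $h_K(Ux)+\ip{t}{x}\geq h_K(U'x)$. Comparing with~\eqref{eq:support} and using $h_K(Ux)>0$ gives $\mu\leq1$. Hence $\mu(K)=1$.

Polytopes are dense among convex bodies, so some polytope $P$ lies in this neighborhood of $L$. Then $P$ and $\overline P$ are the required pair.
\end{proof}

Two further consequences are immediate. Rupert bodies are not dense among convex bodies. Also, the Minkowski sum of two non-Rupert polytopes, here $P$ and $-P$, can be Rupert.

\section{Conclusion.}
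Symmetrization explains why the cuboctahedron's Nieuwland constant is at least the tetrahedron's, but equal widths do not force equal constants. In three dimensions they determine the constant up to the optimal factor $3/2$, and they do not decide whether it exceeds one. Two problems remain. The exact value of $c_n$ is unknown for $n\geq4$, and Conjecture~\ref{conj} would narrow its range. Also, Theorems~\ref{thm:three} and~\ref{thm:rupert} show that the supremum of $\mu(\overline K)$ over non-Rupert bodies $K\subseteq\R^3$ lies in $(1,\frac32]$. Its value is the threshold above which a passage for $\overline K$ guarantees that $K$ is Rupert.

{\small
\begin{thebibliography}{99}
\bibitem{bezdek} A.~Bezdek, Z.~Guan, M.~Hujter, and A.~Jo\'os. Cubes and boxes have Rupert's passages in every nontrivial direction. {\it Amer. Math. Monthly}, 128, 2021. arXiv:2111.03817.
\bibitem{jwy} R.~P. Jerrard, J.~E. Wetzel, and L.~Yuan. Platonic passages. {\it Math. Mag.}, 90(2):87--98, 2017.
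\bibitem{sy-alg} J.~Steininger and S.~Yurkevich. An algorithmic approach to Rupert's problem. {\it Math. Comp.}, 92:1905--1929, 2023.
\bibitem{fredriksson} A.~Fredriksson. Optimizing for the Rupert property. {\it Amer. Math. Monthly}, 131, 2024.
\bibitem{gg} R.~Gosain and B.~Grimmer. Some new insights from highly optimized polyhedral passages. arXiv:2509.08190, 2025.
\bibitem{sy-nopert} J.~Steininger and S.~Yurkevich. A convex polyhedron without Rupert's property. arXiv:2508.18475, 2025.
\bibitem{sb} K.~Satheeskumar and L.~Benoit. On Nieuwland numbers and polar duality. arXiv:2608.14912, 2026.
\bibitem{xy} Z.~Xiang and R.~Yao. Polytope skeletons and Nieuwland constants. arXiv:2612.43497.
\bibitem{lonely} I.~F.~D. de Oliveira, T.~Khovanova, and Y.~Shpilman. Lonely solids. arXiv:2606.26135, 2026.
\bibitem{bk} R.~Brandenberg and S.~K\"onig. Sharpening geometric inequalities using computable symmetry measures. {\it Mathematika}, 61:559--580, 2015.
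\bibitem{gale} D.~Gale. On inscribing $n$-dimensional sets in a regular $n$-simplex. {\it Proc. Amer. Math. Soc.}, 4:222--225, 1953.
\bibitem{schneider} R.~Schneider. {\it Convex Bodies: The Brunn--Minkowski Theory}. Cambridge University Press, second edition, 2014.
\end{thebibliography}
}
\end{document}
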